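\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)},noitemsep}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mle}{\widehat{\theta}}
\DeclareMathOperator{\Span}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{hypothesis}{Hypothesis}

\title{How often does the maximum likelihood estimator zig-zag?}
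\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pathwise expansion of the maximum likelihood estimator due to Lejay and
Mazzonetto takes a second form, called zig-zag, at special values of the
parameter: the phase transitions. We determine how large the set of these values
can be in a regular exponential family with an arbitrary analytic
parametrization. In dimension one, it has at most three points, or is an
arithmetic progression, or is the whole line. All such sets occur, and we find
the families that allow four points. In any dimension, the set is Lebesgue-null
unless the statistic is made of occupation times of reversible Markov chains
stopped at inverse local times, together with a conditionally Gaussian vector.
In these models, every parameter is a phase transition.
\end{abstract}

\begin{quote}\small
\textbf{MSC(2020) Classification:} Primary 62E10, 62F12; Secondary 39B22, 60J27.

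\textbf{Keywords:} maximum likelihood estimation; exponential family;
reparametrization; mean-periodic function; occupation times.
\end{quote}

\section{Introduction}

Higher-order approximations of the maximum likelihood estimator (MLE) are built
from the derivatives of the score at the true parameter. For a sample of size
$n$, the score is of order $\sqrt n$ and its derivatives are usually of order
$n$. A.~Lejay and S.~Mazzonetto~\cite{LM} call this pattern \emph{up-flat}. They
single out a second one, the \emph{zig-zag}, in which all the derivatives of even
order drop to $\sqrt n$. The MLE then has an expansion in odd powers of
$n^{-1/2}$, and they speak of a \emph{phase transition}. Their examples are the
binomial model at $1/2$ \cite[Section~6.3]{LM} and the skew Brownian motion at
$0$~\cite{LM2}. Each is a single point, at which the model is symmetric.

We ask how many phase transitions a model can have. The answer depends on the
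parametrization \cite[Section~5.1]{LM}, so we allow every analytic one. We work
with regular exponential families and prove two classification results, stated
in Section~\ref{sec:main}.

Theorem~\ref{thm:one} concerns one parameter. Any two members of any family can
be made phase transitions, and some families allow three. Four phase transitions
force infinitely many, and the family is then a periodic deformation of either
the Gaussian family or the compound Poisson family with exponential jumps.

Theorem~\ref{thm:multi} concerns any number of parameters. It gives all the
models whose phase transitions have positive Lebesgue measure. Their building
blocks are Gaussian vectors and the occupation fields of the generalized second
Ray--Knight theorem~\cite{EKMRS}. The graph, the Markov chain and its
reversibility are all recovered from the rates of the derivatives of the score.

Removing the third derivative of the log-likelihood by a change of parameter goes
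back to Anscombe and Sprott~\cite{Ans,Spr}. With one parameter, its expectation
can always be made to vanish everywhere; see \cite{Hou,Kass} for this and for the
multiparameter problem. A phase transition requires the same of all odd
derivatives, which means that the Kullback--Leibler divergence is even about the
true parameter. The direction of its asymmetry, in prescribed parametrizations,
is studied in~\cite{BRT}.

The closest results that we know belong to the theory of functional equations.
Balogh, Ibrogimov and Mityagin~\cite{BIM} found the smooth pairs of functions for
which the Cauchy mean value is the midpoint of \emph{every} interval. Kiss and
P\'ales~\cite{KP} weakened the smoothness assumption, and the solutions
parametrize conics~\cite{LPZ}. This covers the case of one parameter with a phase
transition everywhere, up to deciding which solutions are likelihoods. Under the
monotonicity natural to our problem, Theorem~\ref{thm:four} needs only four
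midpoints, and four is optimal. Theorem~\ref{thm:multi} solves, for regular
families, a version of the equation in several variables. Its solutions go well
beyond products of one-dimensional ones.

The proof in dimension one combines mean-periodic functions~\cite{Kah} with
positivity. A cross-ratio of four slopes enters it, as in the work of Gardner and
McMullen on X-rays of convex sets~\cite{GM}. The proof in higher dimension is
algebraic at first, and then uses the analyticity of Laplace transforms.

Section~\ref{sec:four} states the deterministic result, whose proof is in the
Appendix. Sections~\ref{sec:one} and~\ref{sec:multi} prove the two
classifications, and Section~\ref{sec:ex} contains the examples that show
sharpness.

\section{The four-point theorem}\label{sec:four}

\begin{notation}
We write $R_av(x):=v(2a-x)$. A function $v$ is \emph{even} (resp.\ \emph{odd})
\emph{about} $a$ if $R_av=v$ (resp.\ $R_av=-v$). For $g,m:\RR\to\RR$, we set
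\[
 \phi_a:=(m-m(a))\,g,\qquad Z(g,m):=\{a\in\RR\mid \phi_a\text{ is odd about }a\}.
\]
\end{notation}

For continuous functions, $a\in Z(g,m)$ if and only if
$\int_{a-h}^{a+h}mg=m(a)\int_{a-h}^{a+h}g$ for all $h$. This is the midpoint
equation of~\cite{BIM}, restricted to the intervals centered at $a$.

\begin{theorem}[Four points]\label{thm:four}
Let $g,m:\RR\to\RR$ be continuous, with $g>0$ and $m$ strictly increasing. Assume
that $Z:=Z(g,m)$ has at least four points, and translate so that $0\in Z$. Then
one of the following holds.
\begin{enumerate}
\item The function $g$ is even, $m(x)=m(0)+\mu x+\omega(x)$ with $\mu>0$ and
$\omega$ odd, and $2Z$ is the group of common periods of $g$ and $\omega$.
\item $\Span\{g,mg\}=\Span\{e^{\lambda x}\omega(x),e^{-\lambda x}\omega(-x)\}$
with $\lambda>0$ and $\omega>0$, and $2Z$ is the group of periods of $\omega$.
\end{enumerate}
In particular, $Z=\RR$ or $Z=c\ZZ$ for some $c>0$.
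\end{theorem}

No likelihood is involved here. The theorem applies to any estimating function
$g(\theta)(T_n-m(\theta))$ with $g$ and $m$ as above, such as that of a moment
estimator.

\section{The set of phase transitions}\label{sec:main}

\begin{hypothesis}\label{hyp}
The positive measure $\nu$ on $\RR^d$ is not carried by an affine hyperplane.
With $\kappa(w):=\log\int e^{w\cdot t}\nu(\dd t)$, the set $W:=\{\kappa<\infty\}$
is non-empty and open (the family is \emph{regular}). The parametrization is a
real analytic diffeomorphism $w:\Theta\to W$, where $\Theta\subset\RR^d$ is open.
\end{hypothesis}

Under $\PP_\theta$, the statistic $T$ has law $e^{-K(t,\theta)}\nu(\dd t)$ and
mean $m(\theta)$, where
\[
 K(t,\theta):=A(\theta)-t\cdot w(\theta),\qquad A:=\kappa\circ w.
\]
Let $M$ be the interior of the convex hull of the support of $\nu$. We use three
standard facts \cite[Chapter~9]{BN}. The map $m:\Theta\to M$ is an analytic
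diffeomorphism, whose inverse we denote by $\mle$. For $t\in M$, the sublevel
sets of $K(t,\cdot)$ are compact. For $t\in\RR^d$, $\theta$ is a critical point
of $K(t,\cdot)$ if and only if $t=m(\theta)$.

If $T_n$ is the mean of $n$ independent copies of $T$, the score is
$F(n,\theta)=-n\dD_\theta K(T_n,\theta)$, and the MLE is $\mle(T_n)$ when
$T_n\in M$.

\begin{definition}[Phase transition]
A parameter $a$ is a \emph{phase transition} if $n^{-1/2}\dD^jF(n,a)$ is bounded
in $\PP_a$-probability for every even $j$. The set of phase transitions is
denoted by $Z$.
\end{definition}

Since $K$ is affine in $t$, the central limit theorem shows that $a\in Z$ if and
only if all the derivatives of odd order of $K(m(a),\cdot)$ vanish at $a$. For
$d=1$, this is exactly the convergence required in \cite[Theorem~3]{LM}, at every
order, with rate $n^{-1/2}$ and the zig-zag exponents $(1,2,1,2,\dots)$.

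\begin{lemma}\label{lem:even}
We have $a\in Z$ if and only if $\Theta=2a-\Theta$ and $K(t,\cdot)$ is even about
$a\in\Theta$ for some $t\in\RR^d$. In this case $t=m(a)$.
\end{lemma}

\begin{proof}
A function even about $a$ is critical at $a$. This gives sufficiency and the last
claim. Let $a\in Z$, and let $\Omega$ be the connected component of $a$ in
$\Theta\cap(2a-\Theta)$. By analyticity, $K(m(a),\cdot)$ is even about $a$ on
$\Omega$. If $\theta_n\in\Omega$ tends to $\theta\in\Theta$, then $2a-\theta_n$
stays in a sublevel set, which is a compact subset of $\Theta$. Hence
$\theta\in\Omega$. So $\Omega$ is open and closed in the connected set $\Theta$.
\end{proof}

We freely make invertible affine changes of $T$ and of $\theta$. We also multiply
$\nu$ by exponentials of affine functions, which adds an affine function of $t$
to $K$ and leaves the model unchanged. We call this \emph{normalizing} $\nu$.

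\begin{theorem}[One parameter]\label{thm:one}
Assume Hypothesis~\ref{hyp} with $d=1$.
\begin{enumerate}
\item The set $Z$ has at most three points, or is a progression $a+c\ZZ$ with
$c>0$, or is $\RR$. Each such subset of $\RR$ is the set $Z$ of some model.
\item A family has a parametrization with at least four phase transitions if and
only if, after an affine change of $T$, it is generated by one of the following
measures.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\nu(\dd t)=e^{-t^2/2}\pi(\dd t)$, where $\pi\ne0$ is an even, periodic
Radon measure.
\item $\nu=\sum_{n\ge0}\Pi^{*n}/n!$, where $\Pi$ is a measure on $(0,\infty)$
whose Laplace transform $\psi(s)=\int e^{-st}\Pi(\dd t)$ maps $(0,\infty)$ to
itself and satisfies, for some $r>1$,
\begin{equation}\label{eq:psi}
 \psi(\psi(s))=s,\qquad \psi(rs)=\psi(s)/r.
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

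For several parameters, we split $t=(t',t'')$ and $\theta=(x,y)$ in
$\RR^k\times\RR^{d-k}$, where $0\le k\le d$.

\begin{definition}[Ray--Knight cascade]\label{def:cascade}
Take the following data.
\begin{itemize}[noitemsep]
\item A finite graph, possibly empty, without loops or isolated vertices. It has
weights $c_{ij}=c_{ji}$, positive on the edges and zero elsewhere.
\item An order on its connected components, and a root in each of them. The other
vertices are labeled $1,\dots,k$, and $\rho(i)$ is the root of the component
of~$i$.
\item For each root $\rho$, a non-zero affine function $L_\rho(t')$ with
non-negative coefficients, involving only the $t_i$ of earlier components.
\item Positive semidefinite matrices $\Sigma_0,\dots,\Sigma_k$ of size $d-k$ with
an invertible sum.
\end{itemize}
Set $L_i(t'):=t_i$ for $1\le i\le k$, $\Sigma(t'):=\Sigma_0+\sum t_i\Sigma_i$,
and $x_\rho:=0$ at the roots.

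Under $\PP_{(x,y)}$, treat the components in order. On each, run a Markov chain
with jump rates $c_{ij}e^{x_j-x_i}$, started at the root $\rho$, until the time
spent at $\rho$ reaches $L_\rho(T')$. Let $T_i$ be the time spent at the non-root
vertex $i$, and $T'=(T_1,\dots,T_k)$. Finally, given the chains, draw $T''$ from
$\mathcal N(\Sigma(T')y,\Sigma(T'))$. The model for $T=(T',T'')$ is a
\emph{Ray--Knight cascade}.
\end{definition}

\begin{theorem}[Several parameters]\label{thm:multi}
Every Ray--Knight cascade satisfies Hypothesis~\ref{hyp} and has
$Z=\Theta=\RR^d$. Conversely, assume Hypothesis~\ref{hyp} and that $Z$ has
positive Lebesgue measure. Then, after affine changes of $T$ and $\theta$, the
model is a Ray--Knight cascade.
\end{theorem}

Some comments are in order.
\begin{enumerate}[wide,label=(F\arabic*)]
\item For $d=1$, the cascades are the Gaussian location model and the sum of a
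Poisson number of exponential variables. With unit constants, the latter has
$K(t,\theta)=e^\theta+te^{-\theta}$. Its zig-zag series has a closed form: for
every $\theta$, on $\{T_n>0\}$,
\[
 \mle(T_n)=\theta+\operatorname{artanh}\frac{\alpha_1(n)}{\sqrt n},
 \qquad \alpha_1(n):=-\sqrt n\,\frac{F(n,\theta)}{\dD F(n,\theta)}.
\]
\item In the natural parametrization, $a\in Z$ if and only if the law of the
score is symmetric under $\PP_a$. In general, neither implication holds. The
score in (F1) is never symmetric, whereas $0\notin Z$ for the Gaussian family
with $w(\theta)=\theta+\theta^2+\theta^3$.
\item The measures in Theorem~\ref{thm:one}(ii) have unbounded support. A bounded
real statistic thus gives at most three phase transitions in any parametrization.
\item Regularity is needed. The inverse Gaussian model has
$K(t,\theta)=t\theta^2/2-\theta$ for $\theta>0$, so its set $Z$ is a half-line.
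\end{enumerate}

\section{Reparametrization in dimension one}\label{sec:one}

Changing $T$ to $-T$ if needed, we assume $w'>0$, so that $m$ increases. If $Z$
has two points, Lemma~\ref{lem:even} gives $\Theta=\RR$. Since
$\partial_\theta K(m(a),\cdot)=(m-m(a))w'$, we then have $Z=Z(w',m)$.

\subsection{Two phase transitions}

\begin{proposition}\label{prop:two}
Any two distinct members of a regular one-parameter family are phase transitions
in some analytic parametrization.
\end{proposition}

\begin{proof}
Let $m_1\ne m_2$ be their means. The signed square root of
$\kappa(w)-m_jw-\min_v(\kappa(v)-m_jv)$ is an analytic diffeomorphism $W\to\RR$.
Changing its sign defines a decreasing analytic involution $\sigma_j$ of $W$ that
preserves $\kappa(w)-m_jw$. A chord or a tangent of the graph of $\kappa$ cannot
have two slopes, so $\tau:=\sigma_2\circ\sigma_1$ has no fixed point.

The quotient $W/\tau$ is then an analytic circle. Every compact analytic manifold
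embeds analytically in a Euclidean space~\cite{Mor}. Lifting normalized arc
length gives an analytic diffeomorphism $\Phi:W\to\RR$ with
$\Phi\circ\tau=\Phi+1$. The diffeomorphism $\theta:=\Phi-\Phi\circ\sigma_1$
satisfies $\theta\circ\sigma_1=-\theta$ and $\theta\circ\sigma_2=2-\theta$. We
conclude by Lemma~\ref{lem:even}.
\end{proof}

\subsection{Four phase transitions}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The list of sets in (i) follows from Theorem~\ref{thm:four}. That they all occur
is shown in Section~\ref{sec:ex}. We prove (ii).

\emph{Sufficiency.} In case (a), $W=\RR$ and
\begin{equation}\label{eq:gauss}
 e^{\kappa(w)-w^2/2}=\int e^{-(t-w)^2/2}\pi(\dd t)
\end{equation}
is even about every half-period $a$ of $\pi$. So is $\kappa(w)-aw$, and the
natural parametrization works.

In case (b), $W=(-\infty,0)$ and $K=\psi(s)+ts$ with $s=-w$. Take
$\theta:=\log(\psi(s)/s)$. For $n\in\ZZ$, the map $s\mapsto r^{-n}\psi(s)$
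preserves $\psi(s)+r^ns$ and changes $\theta$ to $2n\log r-\theta$. Hence
$n\log r\in Z$.

\emph{Necessity in case (i) of Theorem~\ref{thm:four}.} Fix $\tau>0$ in $2Z$, and
arrange that $w(0)=m(0)=0$. The functions $w$ and $m$ are odd, and each increases
by a positive constant under $\theta\mapsto\theta+\tau$. Rescale $T$ so that the
two constants are equal. Then $\kappa'(w)-w$ is odd and periodic on $W=\RR$, so
$\kappa(w)-w^2/2$ is even and periodic. By \eqref{eq:gauss} and the injectivity
of the Laplace transform, so is $\pi:=e^{t^2/2}\nu$.

\emph{Necessity in case (ii).} Fix $\tau>0$ in $2Z$. Set $r:=e^{\lambda\tau}$ and
$U(\theta):=\int_{-\infty}^\theta e^{\lambda x}\omega(x)\,\dd x$. This is an
increasing bijection $\RR\to(0,\infty)$ with $U(\theta+\tau)=rU(\theta)$. As
$A'=mw'$, after normalizing $\nu$,
\[
 K(t,\theta)=L(t)U(\theta)+\widetilde L(t)U(-\theta)
\]
with non-proportional affine functions $L,\widetilde L$. Both are positive on
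$M$, by compactness of the sublevel sets. At $t=m(\theta)$, the ratio
$\widetilde L/L=U'(\theta)/U'(-\theta)$ tends to $0$ as $\theta\to-\infty$ and to
$\infty$ as $\theta\to+\infty$.

Suppose that neither $L$ nor $\widetilde L$ is constant. Their zeros are then the
endpoints of $M$, and we may take $M=(0,1)$. Thus $A$ and $A-w$ are positive
multiples of $U(\theta)$ and $U(-\theta)$. Shifting $\theta$ by $\tau$ gives, for
$\cL:=e^\kappa$,
\begin{equation}\label{eq:bounded}
 \cL\big((r-r^{-1})\kappa(w)+w/r\big)=e^{r\kappa(w)}.
\end{equation}
The function $\cL$ is entire of exponential type. It has a zero by Hadamard's
theorem, since $\nu$ is not a point mass. Also $\cL(z)\to\nu(\{0\})$ uniformly as
$\Re z\to-\infty$, and this limit is $1$ because $A(-\infty)=0$. Continue
\eqref{eq:bounded} along a path that ends at a zero of $\cL$ and avoids the
others. Then $\Re\kappa\to-\infty$. The left side tends to $1$ and the right side
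to $0$, a contradiction.

After affine changes, we therefore have $K(t,\theta)=U(\theta)+tU(-\theta)$, with
$\nu$ carried by $[0,\infty)$. The function $\psi(s):=\kappa(-s)$ maps
$U(-\theta)$ to $U(\theta)$, so it satisfies \eqref{eq:psi}. As $\psi(\infty)=0$,
we get $\nu(\{0\})=1$, and $e^\psi-1$ is completely monotone. So is the pointwise
limit
\[
 \lim_{n\to\infty}r^n\big(e^{\psi(r^ns)}-1\big)=\psi(s).
\]
Bernstein's theorem provides $\Pi$, and $\nu=\sum\Pi^{*n}/n!$.
\end{proof}

\section{Ray--Knight cascades}\label{sec:multi}

This section proves Theorem~\ref{thm:multi}. For a weighted graph, we write
$\beta_i(x):=\sum_jc_{ij}e^{x_j-x_i}$. These quantities and the hyperbolic
cosines below are familiar from the hyperbolic sigma model and the
vertex-reinforced jump process~\cite{DSZ,STZ}. The symmetrization in
\eqref{eq:cosh} is the classical one behind the Donsker--Varadhan formula for
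reversible chains~\cite{DV}. Our main task is the converse.

\subsection{The likelihood of a cascade}

Each chain ends where it starts, so the factors $e^{x_j-x_i}$ of its jumps
cancel. It spends time $L_i(T')$ at $i$, where its total jump rate is
$\beta_i(x)$. Hence $\dd\PP_\theta/\dd\PP_0=e^{K(T,0)-K(T,\theta)}$ with
\begin{equation}\label{eq:cascade}
 K(t,\theta)=\sum_iL_i(t')\beta_i(x)+\tfrac12\,y\cdot\Sigma(t')y-t''\cdot y.
\end{equation}
This defines $A$, $w$ and $\nu(\dd t):=e^{K(t,0)}\PP_0(T\in\dd t)$, with
$A=\kappa\circ w$.

For $t\in(0,\infty)^k\times\RR^{d-k}$, define $\mle(t)=(x,y)$ by
$e^{2x_i}=t_i/L_{\rho(i)}(t')$ and $y=\Sigma(t')^{-1}t''$. Solving component by
component shows that $\mle$ is an analytic diffeomorphism onto $\RR^d$. Since
$c_{ij}=c_{ji}$, with $h_\rho=0$ at the roots,
\begin{equation}\label{eq:cosh}
 K(t,\mle(t)+h)=\sum_{i,j}c_{ij}\sqrt{L_iL_j}\cosh(h_j-h_i)
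 +\tfrac12\,h''\cdot\Sigma(t')h''-\tfrac12\,t''\cdot y.
\end{equation}
This function of $h$ is even, has compact sublevel sets, and has a positive
definite Hessian.

It remains to check Hypothesis~\ref{hyp}. Differentiating
$\dD_\theta K(t,\mle(t))=0$ in $t$ shows that $\dD w$ is invertible. So
$w(\RR^d)$ is open and $\nabla\kappa(w(\mle(t)))=t$. Therefore $w$ is injective
and $\nu$ is not carried by a hyperplane. Let $I$ be the segment from $w(0)$ to
any point of $W$. By convexity, $\kappa$ is bounded above on $I$. So $w^{-1}(I)$
lies in a sublevel set of $K(t,\cdot)$ and is compact. Thus $I\cap w(\RR^d)$ is
open and closed in $I$, and $W=w(\RR^d)$. This proves the direct part.

\subsection{Recovering a graph}

Assume now that $Z$ has positive measure. It is the common zero set of analytic
functions on the connected set $\Theta$, so $Z=\Theta$. By Lemma~\ref{lem:even},
$\Theta$ is invariant under all small translations. Hence $\Theta=\RR^d$ and
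\begin{equation}\label{eq:sym}
 K(t,2\mle(t)-\theta)=K(t,\theta)\qquad(t\in M,\ \theta\in\RR^d).
\end{equation}
Call $z\in\CC^d$ \emph{admissible} if $e^{2z\cdot\mle}L=\widetilde L$ on $M$ for
some non-zero complex affine functions $L,\widetilde L$.

\begin{lemma}\label{lem:adm}
An admissible $z\neq0$ is real. The functions $L,\widetilde L$ can be chosen, in
a unique way, positive on $M$ and equal to $1$ at $m(0)$.
\end{lemma}

\begin{proof}
They are not proportional. The identity extends holomorphically near each point
of $M$. If one of them vanished at such a point, their complex zero sets would
coincide nearby, and they would be proportional. So $L(M)$ and $\widetilde L(M)$
are convex subsets of $\CC\setminus\{0\}$, on which a continuous argument is
bounded. Thus $\Im z\cdot\theta$ is bounded on $\RR^d$, and $z$ is real. Taking
real or imaginary parts gives real $L,\widetilde L$, again without zeros in $M$.
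Uniqueness holds because $\widetilde L/L$ is a fraction in lowest terms.
\end{proof}

Form a graph whose vertices are the functions $L_i$ so obtained, with an edge
$\{L,\widetilde L\}$ for each pair $\pm z$. Choose a root in each component.
Adding the $z$'s along paths gives linear forms $x_i$ on $\RR^d$ such that
\begin{equation}\label{eq:log}
 2x_i(\mle(t))=\log L_i(t)-\log L_{\rho(i)}(t).
\end{equation}
The oriented edge $(i,j)$ corresponds to $z=x_j-x_i$.

\begin{lemma}\label{lem:indep}
No non-trivial combination of the $x_i\circ\mle$, $i$ non-root, with coefficients
in the field $\KK:=\RR(t_1,\dots,t_d)$ belongs to $\KK$. In particular, the
graph is finite.
\end{lemma}

\begin{proof}
Such a combination is $\sum\eta_i\log L_i$, where the $\eta_i\in\KK$ have sum
zero and are not all zero. At most one $L_i$ is constant, so $\eta_i\ne0$ for
some non-constant $L_i$. Continuation around the complex hyperplane $\{L_i=0\}$
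adds $2\pi\ii\eta_i$, so the combination is not rational. It follows that there
are at most $d$ non-root vertices, and each component contains one.
\end{proof}

\begin{lemma}\label{lem:exppol}
There is a finite expansion $K(t,\theta)=\sum_ze^{z\cdot\theta}P_z(t,\theta)$
over admissible $z$, where $P_z$ is real, polynomial in $\theta$ and affine in
$t$. Moreover,
\begin{equation}\label{eq:Pz}
 e^{2z\cdot\mle(t)}P_z(t,2\mle(t)-\theta)=P_{-z}(t,\theta).
\end{equation}
\end{lemma}

\begin{proof}
Set $\gamma:=(-w,A)$, $\check\gamma:=R_0\gamma$ and $\ell(a):=(m(a),1)$. Then
\eqref{eq:sym} reads
\[
 \ell(a)\cdot\big(\gamma(h+a)-\check\gamma(h-a)\big)=0.
\]
Its derivatives in $a$ at $a=0$, of all orders, form a linear differential system
in $h$ with constant coefficients, satisfied by $(\gamma,\check\gamma)$. By
analyticity, a vector $(v,\tilde v)\in\CC^{2d+2}$ is in the kernel of its symbol
at $z$ if and only if $e^{2z\cdot a}\ell(a)\cdot v=\ell(a)\cdot\tilde v$ for all
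$a$. So the common zeros of the minors of size $2d+2$ are the admissible $z$.

By Cramer's rule, each of these minors, as a differential operator, annihilates
$\gamma$. By the Nullstellensatz, so does a power of
$\prod_{z\text{ admissible}}(\partial_j-z_j)$, for each $j$. Hence $\gamma$ is an
exponential polynomial with real frequencies. Identifying them in \eqref{eq:sym}
gives \eqref{eq:Pz}. A coefficient of top degree in $\theta$ in \eqref{eq:Pz}
shows that $z$ is admissible whenever $P_z\neq0$.
\end{proof}

We delete the edges for which $P_z=0$, then the isolated vertices, and choose
roots anew. Formula \eqref{eq:log} and Lemma~\ref{lem:indep} hold for this graph,
with the same proofs. Let $k$ be its number of non-root vertices. Their forms
define a linear surjection $x:\RR^d\to\RR^k$.

\subsection{Separation of the variables}

\begin{proposition}\label{prop:sep}
After linear changes of $t$ and $\theta$ and a normalization of $\nu$,
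\begin{equation}\label{eq:sep}
 K(t,x,y)=\sum_iL_i(t')\beta_i(x)+p_0(y)+t'\cdot p(y)-t''\cdot u(y).
\end{equation}
Here the weights $c_{ij}=c_{ji}$ are positive on the edges, and the gradients
$v_i$ of the $L_i$ span $\RR^k$. The maps $p_0,p,u$ are polynomial and vanish at
$0$, and $u$ is a diffeomorphism of $\RR^{d-k}$. Finally,
$M=\{t\mid L_i(t')>0\text{ for all }i\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: a rational center.} Consider the following identities between
polynomials in $\theta$, with one identity of the second kind for each oriented
edge:
\begin{equation}\label{eq:system}
 R_aP_0=P_0,\qquad L_j\,R_aP_{x_j-x_i}=L_i\,P_{x_i-x_j}.
\end{equation}
They form a polynomial system over $\KK$ in the unknown $a$. In characteristic
zero, a polynomial with period $\xi$ is constant in the direction $\xi$. So, over
any extension of $\KK$, the set of solutions is empty or is a coset of
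\[
 N:=\{\xi\mid\partial_\xi P_z=0\text{ for all }z\},
\]
which is defined by linear equations over $\KK$.

By \eqref{eq:Pz}, $\mle$ is a solution over the fraction field of the analytic
functions on $M$. By the Nullstellensatz, there is a solution over a finite
Galois extension of $\KK$. The average of its conjugates is a solution
$b\in\KK^d$. A non-zero $\KK$-linear form on $\KK^k$ vanishing on $x(N)$ would
take the same value at $x(\mle)$ and $x(b)$, against Lemma~\ref{lem:indep}. So
there is a $d\times k$ matrix $\Xi$ over $\KK$ with columns in $N$ and
$x\Xi=\mathrm{Id}$. Call $t\in\RR^d$ \emph{generic} if no denominator of $b$ or
$\Xi$ vanishes at $t$.

\emph{Step 2: the domain of the means.} Let $O$ be the open set where $L_iL_j>0$
for every edge. For generic $t\in O$, choose
$a\in b(t)+\Xi(t)\RR^k$ with $e^{2x_i(a)}=L_i(t)/L_{\rho(i)}(t)$. By
\eqref{eq:system}, $K(t,\cdot)$ is even about $a$, so $t=m(a)\in M$. As $M$ is
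open and convex, $O\subset M$. The $L_i$ are positive on $M$, hence
$M=O=\{L_i>0\text{ for all }i\}$.

For $t_0\in M$, consider the affine subspace on which
$L_j(t)L_i(t_0)=L_i(t)L_j(t_0)$ for every edge. Its points where no $L_i$
vanishes are dense in it and lie in $O$. Each $L_i$ is therefore non-negative on
this subspace, hence constant. By \eqref{eq:log}, the fiber of $x\circ\mle$
through $t_0$ is thus $t_0+\Lambda$, where $\Lambda$ is the common kernel of the
linear parts of the $L_i$. The diffeomorphism $\mle$ maps this fiber onto a coset
of $\ker x$. So $\dim\Lambda=d-k$, and we choose coordinates in which
$\Lambda=\{t'=0\}$.

\emph{Step 3: the terms with $z\neq0$.} Let $z=x_j-x_i$ and let $t\in M$ be
generic. Choose $\xi\in\Xi(t)\RR^k$ such that $l\mapsto x_l(\xi)$ equals
$\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$ up to a constant on each component. Then
$z\cdot\xi=2$, and $z_1\cdot\xi\le1$ for every other frequency $z_1$. Since
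$K(t,\cdot)$ is bounded below,
\[
 e^{z\cdot\theta}P_z(t,\theta)=\lim_{n\to\infty}e^{-2n}K(t,\theta+n\xi)\ge0.
\]
The affine function $P_z(\cdot,\theta)$ is then non-negative on $M$, so it is
invariant under $\Lambda$. Letting $t$ run over a fiber in \eqref{eq:Pz} shows
that $P_z(t,\cdot)$ is invariant under $\ker x$. For generic $t$, it is also
invariant under the complementary space $\Xi(t)\RR^k$. So $P_z$ does not depend
on $\theta$. Now $L_jP_z=L_iP_{-z}$, where $L_i,L_j$ are not proportional. This
gives $P_z=c_{ij}L_i$ with $c_{ij}=c_{ji}>0$.

\emph{Step 4: the term $P_0$.} Let $t\in M$ be generic. On $\ker x$,
$P_0(t,\cdot)$ differs from $K(t,\cdot)$ by a constant. Being invariant under
$\Xi(t)\RR^k$, it is bounded below on $\RR^d$. Fix a generic $t_0\in M$, and take
$\delta$ such that $t_0\pm\delta$ are generic points of $M$. On a line with
direction in $\Xi(t_0)\RR^k$, the two polynomials $P_0(t_0\pm\delta,\cdot)$ are
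bounded below and have a constant sum. They are therefore constant. Such $\delta$
form a non-empty open set, so $P_0(t,\cdot)$ is invariant under $\Xi(t_0)\RR^k$
for every $t$.

Write $\theta=\Xi(t_0)x+y$ with $y\in\ker x\simeq\RR^{d-k}$, and normalize $\nu$
so that $P_0(t,0)=0$. This is \eqref{eq:sep}. The Jacobian of $w$ is block
triangular, so $u$ is a local diffeomorphism. Each set $\RR^k\times u^{-1}(u_0)$
is the preimage under $w$ of a convex slice of $W$, hence connected. So $u$ is
injective. Finally, an injective polynomial map from $\RR^n$ to itself is
surjective~\cite{BBR}.
\end{proof}

\subsection{Ordering the components}

Assume here that $k\ge1$. Let $\cL(s):=\int e^{-s\cdot t'}\nu(\dd t)$. Since $u$
vanishes only at $0$, the open set $D:=\{s\in\RR^k\mid\cL(s)<\infty\}$ is
parametrized by $x$:
\begin{equation}\label{eq:D}
 D=\{s(x)\mid x\in\RR^k\},\qquad s(x):=\sum_i\beta_i(x)v_i,\qquad
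 \log\cL(s(x))=\sum_i\beta_i(x)L_i(0).
\end{equation}
Let $\cC$ be the convex cone generated by all the $v_i$. Each $L_i$ is
non-negative $\nu$-almost everywhere, so $D+\cC\subset D$. We are still free to
change the roots, which amounts to a linear change of $x$. For a choice of roots,
let $Q$ be the set of the other vertices and $\cC_Q$ the cone generated by
$(v_i)_{i\in Q}$.

\begin{lemma}\label{lem:cone}
For some choice of roots, $(v_i)_{i\in Q}$ is a basis of $\RR^k$ and $\cC_Q=\cC$.
\end{lemma}

\begin{proof}
Set $c:=\sum_{i,j}c_{ij}$. If $\rho$ maximizes $x_i$ on its component, then
$\beta_\rho(x)\le c$. So $D$ lies within a bounded distance of the closed cone
$\bigcup_Q\cC_Q$. Since $D\supset s(0)+\cC$, this union equals $\cC$. As $\cC$
has interior points, some $(v_i)_{i\in Q}$ is a basis. Fix this $Q$ and suppose
that $\cC_Q\ne\cC$. The interior of $\cC$ then meets the boundary of $\cC_Q$.
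Hence, for some $j\in Q$, the vector $v:=\sum_{i\in Q\setminus\{j\}}v_i$ is
interior to $\cC$.

For $b\in\CC^Q$ with all $|b_i|>c$, consider the equations
\[
 b_iX_i=\sum_lc_{il}X_l\quad(i\in Q),\qquad X_\rho=1\text{ at the roots}.
\]
By contraction, they have a unique solution, holomorphic in $b$, with
$|X_i|\le1$. Put $b_\rho:=\sum_lc_{\rho l}X_l$ at the roots, and
$s:=\sum_ib_iv_i$ over all vertices. If $b$ is positive, so is $X$, because each
vertex is connected to a root. Then $b_i=\beta_i(\log X)$, and \eqref{eq:D} and
\eqref{eq:log} give
\begin{equation}\label{eq:cont}
 \cL(s)=\exp\sum_ib_iL_i(0),\qquad L_i(t')=X_i^2L_{\rho(i)}(t')
 \quad\text{for }t':=-\nabla\cL(s)/\cL(s).
\end{equation}

Take $b_i=n$ for $i\in Q\setminus\{j\}$, and let $b_j=2ce^{\ii\varphi}$ with
$\varphi$ going from $0$ to $\pi$. Then $s=nv+\mathrm O(1)$. For large $n$,
$\Re s$ stays in $s(0)+\cC\subset D$. As $\cL$ is holomorphic on $D+\ii\RR^k$,
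the identities \eqref{eq:cont} persist along this path.

At its end, $b$, $X$ and $s$ are real, and $s=s(x^*)$ for some $x^*$. The vector
$t'$ is the mean of $T'$ under $\PP_{(x^*,0)}$. So \eqref{eq:log} and
\eqref{eq:cont} give $|X_i|=e^{x_i^*}$. Computing $\log\cL(s)+t'\cdot s$ from
\eqref{eq:cont} and from \eqref{eq:D}, we get
\[
 \sum_{i,l}c_{il}L_{\rho(i)}(t')X_iX_l=\sum_{i,l}c_{il}L_{\rho(i)}(t')|X_iX_l|.
\]
Hence $X_iX_l>0$ on every edge, and $b_j=\sum_lc_{jl}X_l/X_j>0$. This contradicts
$b_j=-2c$.
\end{proof}

An affine change of $T'$ now gives $L_i=t_i$ for $i\in Q$, and the gradients of
the $L_\rho$ have non-negative entries. Take $t=m(\theta)$ with
$e^{2x_i}=\varepsilon$ for all $i\in Q$. The equations
$t_i=\varepsilon L_{\rho(i)}(t')$ force $t'\to0$ as $\varepsilon\to0$. Hence
$L_\rho(0)\ge0$, and $M=(0,\infty)^k\times\RR^{d-k}$.

Draw an arrow from the component of $\rho$ to that of $i$ whenever $t_i$ occurs
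in $L_\rho$. A directed cycle, loops included, would give $i_1,\dots,i_n\in Q$
and $\alpha>0$ with $\prod_qL_{\rho(i_q)}\ge\alpha\prod_qt_{i_q}$ on $M$. By
\eqref{eq:log}, $\sum_qx_{i_q}$ would be bounded above on $\RR^k$, which is
false. So the components can be ordered as in Definition~\ref{def:cascade}.

\subsection{The Gaussian part}

Assume $k<d$, and disintegrate $\nu(\dd t)=\nu'(\dd t')\,\Gamma(t',\dd t'')$ with
a Markov kernel $\Gamma$. Compare the identities $\int e^{-K}\dd\nu=1$ at $(x,y)$
and $(x,0)$, for all $x$. By the injectivity of the Laplace transform,
\[
 \int e^{u(y)\cdot t''}\,\Gamma(t',\dd t'')=e^{p_0(y)+t'\cdot p(y)}
\]
for $\nu'$-almost every $t'$. This holds simultaneously for a countable dense set
of $y$, and then for all $y$ by convexity and continuity in $u$.

For such $t'$, each one-dimensional projection of $\Gamma(t',\cdot)$ has an
entire Laplace transform. Its logarithm is analytic and semialgebraic on $\RR$,
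hence algebraic. A zero of the transform would give the logarithm infinitely many
branches. So the logarithm is entire and algebraic, that is, a polynomial. By
Marcinkiewicz's theorem~\cite{Mar}, a polynomial cumulant function has degree at
most two. Thus $\Gamma(t',\cdot)$ is Gaussian, possibly degenerate.

These $t'$ span $\RR^k$ affinely, so $p_0$ and $p$ are polynomials of degree at
most two in $u$. Subtracting an affine function of $T'$ from $T''$ removes their
linear terms. The part of \eqref{eq:sep} that depends on $y$ becomes
$\frac12u\cdot\Sigma(t')u-t''\cdot u$, with $\Sigma$ affine. The matrix
$\Sigma(t')$ is positive semidefinite on the closed convex hull $[0,\infty)^k$ of
the support of $\nu'$. Hence so are its coefficients. Their sum $S$ is
invertible, by compactness of the sublevel sets.

Finally, take $t'=(1,\dots,1)$ and $t''=Su(y_0)$. Up to a constant, this part of
$K$ is $\frac12\|u(y)-u(y_0)\|_S^2$. By \eqref{eq:sym}, it is even about its
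minimizer $y_0$. Its third derivative in a direction $\xi$ gives
$\langle\partial_\xi u,\partial_\xi^2u\rangle_S=0$ at every $y_0$. On each line
of direction $\xi$, the polynomial $\partial_\xi u$ thus has constant norm, so it
is constant. Therefore $u$ is linear. Taking it as the parameter $y$ yields
\eqref{eq:cascade}. Since $K$ determines $\kappa$, and thus $\nu$, the proof of
Theorem~\ref{thm:multi} is complete.\qed

\section{Some one-parameter models}\label{sec:ex}

\subsection{The exponential and binomial distributions}

We first treat the two independent-sample examples of~\cite{LM}. Suppose that
$w'>0$ and that $a_1<a_2<a_3$ belong to $Z$, with means $m_1,m_2,m_3$. For
$\{i,j,l\}=\{1,2,3\}$, the parameters $\theta_i:=-n-2a_i$ and
$\theta'_l:=n+2a_i+2a_j$ are symmetric about $a_j$. So
\begin{equation}\label{eq:hex}
 K(m_j,\theta_i)=K(m_j,\theta'_l).
\end{equation}
Below, $n\to\infty$, and sums run over the cyclic permutations $(i,j,l)$ of
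$(1,2,3)$.

\begin{example}[Exponential distribution]\label{ex:exp}
Here $K=ts-\log s$, where $s$ is the rate. The rates $s_i$ at $\theta_i$ tend to
$\infty$, and those at $\theta'_l$ tend to $0$. Exchanging $i$ and $j$ in
\eqref{eq:hex} gives
\[
 m_js_i-\log s_i=m_is_j-\log s_j+\mathrm o(1).
\]
Hence $s_i/s_j\to m_i/m_j$. Multiplying by $m_l$ and summing yields
$\sum m_l\log(m_i/m_j)=0$. This says that the three points $(m_i,\log m_i)$ are
collinear, which is impossible. With Proposition~\ref{prop:two}, the largest
possible number of phase transitions is two.
\end{example}

\begin{example}[Binomial distribution]
Let $p$ be the success probability, $X:=-\log p$ and $Y:=-\log(1-p)$. Let $r_j$
be the odds $p/(1-p)$ at $a_j$. Then \eqref{eq:hex} reads
$r_jX_i+Y_i=r_jX'_l+Y'_l$, where $Y_i\sim e^{-X_i}$ and $X'_l\sim e^{-Y'_l}$ tend
to $0$. With $h:=X_1/r_1$, we get $X_i=r_ih+\mathrm o(1)$ and
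$Y'_l=r_ir_jh+\mathrm o(1)$. The same combination as before gives
$\sum r_l(Y_i-Y_j)=\sum r_l(r_j-r_i)X'_l$. Its leading terms are
\[
 (r_3-r_2)e^{-r_1h}\sim r_3(r_2-r_1)e^{-r_1r_2h}.
\]
Hence $r_2=1$ and $r_1r_3=1$: three phase transitions must sit at probabilities
$p,\frac12,1-p$. Each such triple occurs. Indeed, apply
Proposition~\ref{prop:two} to $p$ and $\frac12$. The involution attached to $1-p$
is $\sigma_2\circ\sigma_1\circ\sigma_2$, which is also a reflection of $\theta$.
\end{example}

\subsection{Prescribing the phase transitions}

\begin{lemma}\label{lem:pert}
Let $B,C$ be entire functions, real on $\RR$, such that $e^{-\theta}B$ and
$e^{\theta}C$ are bounded on horizontal strips. For small $\varepsilon$, there is
a model satisfying Hypothesis~\ref{hyp} with $\Theta=\RR$ and
\[
 K(t,\theta)=e^\theta+te^{-\theta}+\varepsilon\big(B(\theta)+tC(\theta)\big).
\]
\end{lemma}

\begin{proof}
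Write $s=e^{-\theta}+\varepsilon C(\theta)=e^{-\theta-\eta(\theta)}$. Both $\eta$
and $\eta'$ are $\mathrm O(\varepsilon)$ on $|\Im\theta|\le\pi+1$. So $s$ is a
diffeomorphism $\RR\to(0,\infty)$. By contraction, its inverse extends
holomorphically to $\CC\setminus(-\infty,0]$, with
$\theta(s)=-\log s+\mathrm O(\varepsilon)$. On this domain,
$\psi(s):=K(0,\theta(s))$ satisfies $\psi(s)-1/s=\mathrm O(\varepsilon/|s|)$.

A function holomorphic there with such a bound is the Laplace transform of its
inversion integral \cite[Theorem~2.6.1]{ABHN}, namely
\[
 \zeta(t):=\frac1{2\pi\ii}\int e^{st}\Big(\psi(s)-\frac1s\Big)\dd s.
\]
The contour consists of the rays $\arg s=\pm3\pi/4$, $|s|\ge1/t$, joined by the
arc through $1/t$. By scaling, $\sup|\zeta|=\mathrm O(\varepsilon)$. So
$\Pi:=(1+\zeta(t))\,\dd t$ is positive, and $\nu=\sum\Pi^{*n}/n!$ works.
\end{proof}

The choice $B=e^\theta\cos\theta$, $C=e^{-\theta}\cos\theta$ shows that class~(b)
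of Theorem~\ref{thm:one} contains more than the functions $\psi(s)=c/s$.

\begin{example}[Three arbitrary points]\label{ex:three}
Let $a_1,a_2,a_3$ be distinct. Set $m_i:=e^{2a_i}$,
$\chi(\theta):=\theta e^{-\theta^2}$ and
$\chi_i(\theta):=\chi(\theta+a_i-a_j-a_l)$. Apply Lemma~\ref{lem:pert} with
$\varepsilon\neq0$ and
\[
 B+tC:=\sum(m_j-m_l)(m_i-t)\chi_i.
\]
At $t=m_i$, this is a multiple of $\chi_j-\chi_l$. As $R_{a_i}\chi_j=-\chi_l$,
the function $K(m_i,\cdot)$ is even about $a_i$, so $a_i\in Z$.

Suppose that $Z$ has a fourth point. In both cases of Theorem~\ref{thm:four},
$g=w'=e^{-\theta}-\varepsilon C'$ solves a recurrence
$g(\theta+\tau)+g(\theta-\tau)=cg(\theta)$ with $\tau>0$. Letting
$\theta\to\infty$ gives $c=2\cosh\tau$, so $C'$ solves it too. Since $C'$ decays
faster than any exponential, $C'=0$. This is false, as distinct translates of
$\chi$ are linearly independent. Hence $Z=\{a_1,a_2,a_3\}$.
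\end{example}

We can now finish the proof of Theorem~\ref{thm:one}(i). In the natural
parametrization, $Z$ is empty for the exponential family, a single point for the
Bernoulli family, and $\RR$ for the Gaussian family. For
$\nu=\sum_{n\in\ZZ}e^{-n^2/2}\delta_n$, it is $\frac12\ZZ$.
Examples~\ref{ex:exp} and~\ref{ex:three} give two and three points. Affine
changes of $\theta$ produce all the other sets in the list.

\section{Conclusion}

In a regular exponential family with one parameter, two phase transitions say
nothing about the family, since a reparametrization creates them. A third is a
real constraint, which the binomial family meets and the exponential family does
not. A fourth determines the family up to a periodic deformation. In any
dimension, the zig-zag rates hold on a set of positive measure exactly for the
Ray--Knight cascades.

We have not described the null sets $Z$ that may occur for $d\ge2$, nor the
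non-regular families. The proofs use regularity to make a local symmetry global
(Lemma~\ref{lem:even}), and (F4) shows that other solutions appear without it.

\appendix
\section{Proof of the four-point theorem}

\subsection{A difference equation}

Let $a_1<\dots<a_4$ belong to $Z$. Set $f:=mg$, $m_j:=m(a_j)$ and
$\tau_jv:=v(\cdot-2a_j)$. The oddness of $\phi_{a_j}$ says that the row
$(1,m_j,\tau_j,m_j\tau_j)$ annihilates $(f,-g,R_0f,-R_0g)$. These operators
commute. By Cramer's rule, the determinant of the four rows annihilates $f$ and
$g$. Expanding along the first two columns, its symbol is
\begin{equation}\label{eq:det}
 \det\big(1,m_j,e^{-2a_jz},m_je^{-2a_jz}\big)_j
 =2(m_3-m_1)(m_4-m_2)\,e^{-z\sum a_j}E(z),
\end{equation}
where
\begin{gather*}
 E(z):=c\cosh s_1z-\cosh s_2z+(1-c)\cosh s_3z,\qquad
 c:=\frac{(m_2-m_1)(m_4-m_3)}{(m_3-m_1)(m_4-m_2)}\in(0,1),\\
 s_1:=a_3+a_4-a_1-a_2\ >\ s_2:=a_2+a_4-a_1-a_3\ >\ s_3:=|a_1+a_4-a_2-a_3|.
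\end{gather*}
The function $E$ is even and $E(0)=0$. By Descartes' rule for exponential sums,
it has at most four real zeros, counted with multiplicity. So either $0$ is its
only real zero, or $0$ is a double zero and the other real zeros are two simple
ones $\pm\lambda$, $\lambda>0$.

Let $E(\partial)$ be the difference operator with symbol $E$, and $\mathcal S$
the space of continuous real solutions of $E(\partial)v=0$. This space contains
$f$ and $g$ and is stable under each $R_a$. Solving for the extreme terms shows
that each $v\in\mathcal S$ has at most exponential growth. The function
$E(\partial)(v\mathbf 1_{[0,\infty)})=-E(\partial)(v\mathbf 1_{(-\infty,0)})$ has
compact support. Dividing its two-sided Laplace transform by $E$ gives a
meromorphic function $\hat v$, the classical transform of the mean-periodic
function $v$~\cite{Kah}. It satisfies
\begin{equation}\label{eq:carleman}
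 \hat v(z)=\int_0^\infty e^{-zx}v(x)\,\dd x\quad(\Re z\gg0),\qquad
 \hat v(z)=-\int_{-\infty}^0e^{-zx}v(x)\,\dd x\quad(\Re z\ll0).
\end{equation}

\begin{lemma}\label{lem:transform}
Let $v\in\mathcal S$.
\begin{enumerate}
\item If $\hat v$ has no pole, then $v=0$.
\item The function $\widehat{R_av}(z)+e^{-2az}\hat v(-z)$ is entire.
\item If $v\ne0$ has a constant sign near each of $\pm\infty$, then $\hat v$ has
a real pole. The first integral in \eqref{eq:carleman} converges absolutely to
the right of the largest real pole, and the second to the left of the smallest.
There are no poles in these two open half-planes.
\end{enumerate}
\end{lemma}

\begin{proof}
An entire quotient of functions of exponential type has exponential type. In (i),
$\hat v$ is bounded outside a vertical strip, hence everywhere by the
Phragm\'en--Lindel\"of principle. It is thus constant, and tends to $0$ at
$+\infty$. Claim (ii) is a change of variable in \eqref{eq:carleman}. Claim (iii)
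follows from (i) and Landau's theorem \cite[Chapter~II, \S5]{Wid}: for a function
of eventually constant sign, a finite abscissa of convergence is a singularity of
the Laplace transform.
\end{proof}

Let $P_v(x):=\operatorname{Res}_{z=0}e^{zx}\hat v(z)$, a polynomial of degree at
most three. By (ii), $P_{R_av}=R_aP_v$. Therefore
\begin{equation}\label{eq:poly}
 P_f-m_jP_g\text{ is odd about }a_j\quad\text{for }j=1,\dots,4.
\end{equation}

\subsection{The case of a single real zero}

By Lemma~\ref{lem:transform}(iii), the poles of $\hat g$ lie on the imaginary
axis and include $0$. For real $z\neq0$, $\hat g(z)$ has the sign of $z$. So this
pole has odd order, and $\deg P_g\in\{0,2\}$.

Suppose $\deg P_g=2$. By \eqref{eq:poly}, $P_f=m_jP_g$ and $P_f''=m_jP_g''$ at
$a_j$. So $P_fP_g''-P_f''P_g$, of degree at most three, has four zeros and
vanishes. Its coefficient of $x^3$ forces $\deg P_f\le2$. Then $m_j=P_f''/P_g''$
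does not depend on $j$, which is false.

Thus $P_g$ is a constant $\gamma>0$. The polynomial $P_f'$ is even about several
points, so it is a constant $\mu\gamma$. We have $\mu>0$ since
$P_f(a_j)=\gamma m_j$. Hence $\hat g(z)\sim\gamma/z$ and
$\hat\phi_0(z)\sim\mu\gamma/z^2$ as $z\to0$.

Karamata's theorem \cite[XIII.5]{Fel} states that, for $v\ge0$ on $[0,\infty)$, a
Laplace transform equivalent to $Cz^{-n}$ at $0^+$ implies
$\int_0^xv\sim Cx^n/n!$. For $0<\alpha<\beta$, it gives
\[
 m(\alpha x)-m(0)\le
 \frac{\int_{\alpha x}^{\beta x}\phi_0}{\int_{\alpha x}^{\beta x}g}
 =\frac{\mu(\alpha+\beta)}2\,x+\mathrm o(x)\le m(\beta x)-m(0).
\]
Letting $\beta/\alpha\to1$, we get $m(x)\sim\mu x$ at $+\infty$. The second
integral in \eqref{eq:carleman} gives the same at $-\infty$.

Let $a\in Z$ and $v:=g-R_ag$. As $x\to+\infty$,
\[
 \frac{g(2a-x)}{g(x)}=\frac{m(x)-m(a)}{m(a)-m(2a-x)}\longrightarrow1.
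\]
So $v=\mathrm o(g)$, and $\varepsilon\hat v(\varepsilon+\ii\xi)\to0$ as
$\varepsilon\downarrow0$ for each real $\xi$. Hence $\hat v$ has no pole on the
imaginary axis. It has none elsewhere by Lemma~\ref{lem:transform}(ii), so $v=0$.

Thus $g$ is even and $m-m(a)$ is odd about every $a\in Z$. Combining the
reflections about $0$ and $a$ shows that $g$ has period $2a$ and that
$m(x+2a)-m(x)$ is constant. This constant is $2\mu a$, because $m(x)\sim\mu x$.
So the odd function $\omega:=m-m(0)-\mu x$ has period $2a$. Conversely, if $2a$
is a common period, then $g$ is even and $\omega$ is odd about $a$, so $a\in Z$.
This is case~(i).

\subsection{The case of three real zeros}

The left side of \eqref{eq:det} is
$4z^2\det(1,m_j,a_j,m_ja_j)_j+\mathrm O(z^3)$. The zero at the origin is exactly
double, so the last determinant is not zero. The polynomials $P_f,P_g$ are now
affine, and $P_f(a_j)=m_jP_g(a_j)$ for all $j$. Hence both vanish. For $v$ in the
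plane $\mathcal V:=\Span\{f,g\}$, the only possible real poles of $\hat v$ are
thus simple poles at $\pm\lambda$.

For non-zero $v\in\mathcal V$, the ratio $v/g$ is constant or strictly monotone,
so Lemma~\ref{lem:transform}(iii) applies. The residue at $\lambda$ is a real
linear form on $\mathcal V$. Choose $q\ne0$ in its kernel. Then $-\lambda$ is a
pole of $\hat q$, and all its poles lie on $\Re z=-\lambda$. Scale $q$ so that
the residue at $-\lambda$ is $1$. By \eqref{eq:carleman}, $q$ is positive near
both $\pm\infty$, hence everywhere. In the same way, there is $p>0$ in
$\mathcal V$ whose transform has residue $1$ at $\lambda$ and all its poles on
$\Re z=\lambda$. The pair $(p,q)$ is a basis of $\mathcal V$.

For every $a$, $\phi_a$ is a non-zero multiple of $q(a)p-p(a)q$. If $a\in Z$,
then
\[
 q(a)\,p-p(a)\,R_aq=p(a)\,q-q(a)\,R_ap.
\]
The transform of the left side has its poles on $\Re z=\lambda$, and that of the
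right side on $\Re z=-\lambda$. So both sides vanish. Comparing the residues at
$\lambda$ gives $R_aq=e^{-2\lambda a}p$. For $a=0$, this is $q(x)=p(-x)$. For
general $a\in Z$, it then says that $\omega:=e^{-\lambda x}p$ has period $2a$.

Conversely, if $2a$ is a period of $\omega$, then $e^{-\lambda a}p-e^{\lambda a}q$
is a non-zero element of $\mathcal V$ that is odd about $a$. It vanishes at $a$,
so it is a multiple of $\phi_a$, and $a\in Z$. This is case~(ii).\qed

\end{document}
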